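\documentclass[aps,pra,twocolumn,longbibliography,nofootinbib,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Arbitrarily Weak Depolarizing Noise Gives Finite-Time Nearest-Neighbor Dynamics\\ a Finite Markov Length in One Dimension}
\author{Claude}
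\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum channel on a chain can be learned efficiently from local measurements if the conditional mutual information (CMI) of its Choi state decays exponentially. It has been unclear which dynamics have this property. Light cones do not constrain the CMI, and some local Lindbladians turn a product state into one with algebraically decaying CMI in an arbitrarily short time. Here we prove that depolarizing noise of any strength removes this instability in one dimension. For every bounded nearest-neighbor Lindbladian that includes on-site depolarization at a nonzero rate, and for every finite time, the CMI of the Choi state and of every evolved product state decays exponentially. The constants depend on the rate, the time, and the local dimension, but not on the length of the chain. The same holds if the noise acts only once, at the end. For qubit circuits of unital nearest-neighbor gates with depolarizing noise after every layer, the constants are also independent of the depth. The learning protocol of Liu and Wild therefore has polynomial sample complexity for these channels, with no assumption on their correlations. Our bounds on the decay length, and hence on the degree of the polynomial, are very large at weak noise.
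\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Large quantum processors can be probed in detail only a few qubits at a time. A description of the whole device must then be inferred from local data, which requires some control over its correlations. Liu and Wild recently showed that a single condition is enough in one dimension~\cite{LiuWild}. If the conditional mutual information (CMI) of the Choi state decays exponentially, then polynomially many single-qubit measurements determine that state in trace norm. The decay length, known as the Markov length, also plays the role of a correlation length in the theory of mixed-state phases~\cite{SangHsieh}.

This leaves the question of which physical processes satisfy the condition. Reference~\cite{LiuWild} expects it for weakly noisy shallow circuits, adopts it as a hypothesis for Lindblad dynamics, and points out that no general theory is available. There is good reason for caution. The CMI can spread far outside the light cone of a noisy circuit~\cite{Lee}. Moreover, Negari, Zou, and Hsieh~\cite{Negari} and Newsom and Levin~\cite{Newsom} have shown that a finite Markov length is unstable under weak local noise. In the example of Ref.~\cite{Negari}, a strictly local Lindbladian acts on a product state of a spin chain, and the CMI has an algebraic tail at every positive time. Neither locality nor weakness of the noise is thus sufficient.

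In this work, we show that in one dimension it suffices for the noise to have a depolarizing component. Our main result, Theorem~\ref{thm:main}, concerns arbitrary bounded nearest-neighbor Lindbladians, which may be time dependent and nonunital. If each site is depolarized at a rate $\gamma>0$, or once at the end with probability $p>0$, then the Markov length is finite after any finite time. The result is nonperturbative: the noise may be far weaker than the interactions, and the time need not be short. Theorem~\ref{thm:circuits} treats circuits. For unital nearest-neighbor qubit gates with depolarizing noise after every layer, it bounds the Markov length by a function of the noise strength alone.

We close this introduction by relating these results to earlier work. Exponential decay of the CMI is known for several classes of Gibbs states~\cite{Kuwahara,KimYangLee} and for fixed points of rapidly mixing, frustration-free Lindbladians~\cite{RosaRuiz}. Zhang and Gopalakrishnan proved it for classical and commuting Pauli Gibbs states under weak noise that creates no coherence between syndromes~\cite{ZhangGopalakrishnan}. Hu \emph{et al.}\ derived approximate Markovianity, and a learning algorithm, for circuits that are assumed to be locally reversible~\cite{Hu}. Closest to our approach is the work of Chen, Kato, and Brand\~ao~\cite{CKB}, who proved decay of the CMI for sequentially generated states whose generating channel has a forgetful component. Part~(a) of Theorem~\ref{thm:circuits} is a direct adaptation of their idea. That argument relies on a strict light cone and deteriorates with the depth. Our contributions are the treatment of continuous time and the bound that is uniform in the depth.

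%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setting}

We consider a channel $\Lambda$ on an open chain of $n$ sites with local dimension $d$. Each site comes with a $d$-dimensional reference system, on which no map ever acts. The input is a product $\sigma=\bigotimes_i\sigma_i$, where $\sigma_i$ is an arbitrary state of site $i$ and its reference, and the output is $\rho=\Lambda(\sigma)$. Subsystems always include the references of their sites. If every $\sigma_i$ is maximally entangled, then $\rho$ is the Choi state $J(\Lambda)$. If the references are uncorrelated with the sites, we obtain the evolution of an ordinary product state.

The CMI is $I_\rho(A:C\mid B)=S_\rho(A\mid B)-S_\rho(A\mid BC)$, where $S_\rho(A\mid B)$ is the conditional von Neumann entropy in bits. We call three sets of sites \emph{ordered} if $A$ lies to the left of $C$ and $B$ lies between them. They need not be intervals or cover the chain. We write $\operatorname{dist}(A,C)=\min C-\max A$.

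\begin{definition}[Markov channel]
\label{def:markov}
A channel $\Lambda$ is $(a,\xi)$-Markov if, for every product input $\sigma$ and all ordered $A,B,C$, the output satisfies
\begin{equation}
\label{eq:markov}
I_\rho(A:C\mid B)\le a\,e^{-\operatorname{dist}(A,C)/\xi}.
\end{equation}
\end{definition}

Since $\operatorname{dist}(A,C)>|B|$, this implies the assumption of Ref.~\cite{LiuWild}, which asks for the bound $ae^{-|B|/\xi}$ on the Choi state.

Let $\id$ be the identity map, and let $\cE_i$ replace site $i$ by the maximally mixed state. We refer to $\cE_i$ as an erasure, although it leaves no flag. The depolarizing channel is $\cD_p=(1-p)\id+p\,\cE$. A \emph{noise layer of strength $p$} is a product $\cN=\bigotimes_i\cN_i$ of single-site channels such that every $\cN_i-p\,\cE_i$ is completely positive (CP). The basic example is $\cD_p^{\otimes n}$.

The dynamics is generated by
\begin{equation}
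\label{eq:lindblad}
\cL_\gamma(t)=\sum_{i=1}^{n-1}\cL_i(t)+\gamma\sum_{i=1}^n(\cE_i-\id).
\end{equation}
Here $\cL_i(t)$ is an arbitrary Lindbladian on sites $i$ and $i+1$, including a Hamiltonian part, and is piecewise continuous in $t$. We fix the unit of time by requiring $\|\cL_i(t)\|_\diamond\le1$. The channel generated between times $0$ and $T$ is denoted by $\Lambda_{\gamma,T}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Decay of the conditional mutual information}

We now state our results and outline the arguments. Complete proofs are given in the appendices.

\begin{theorem}[Continuous time]
\label{thm:main}
Let $d\ge2$ and $0<T<\infty$. The following statements hold for every $n$ and every generator of the form~\eqref{eq:lindblad}.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then $\Lambda_{\gamma,T}$ is $(a,\xi)$-Markov, where $a$ and $\xi$ depend only on $d$, $T$, and $\gamma$.
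\item[(b)] If $\cN$ is a noise layer of strength $p>0$, then $\cN\circ\Lambda_{0,T}$ is $(a,\xi)$-Markov, where $a$ and $\xi$ depend only on $d$, $T$, and $p$.
\end{enumerate}
\end{theorem}

Both statements are false at zero noise by the example of Ref.~\cite{Negari}. Part~(a) covers every on-site dissipator whose jump operators span the traceless matrices, because a small depolarizing term can be split off from it. An example is qubit relaxation at nonzero temperature together with dephasing. For the same reason, part~(a) covers an open and dense set of time-independent, translation-invariant nearest-neighbor Lindbladians, namely those whose bond term has a positive definite Kossakowski matrix.

Part~(b) extends to any finite interaction range, since grouping $r$ sites into one merely replaces $p$ by $p^r$. It also allows for noise with memory. We may attach a finite-dimensional bath to every site, let the baths take part in the dynamics, and erase them in the final layer.

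The proof has three steps. Suppose first that the evolution has a strict light cone. Erasing a sufficiently long block then makes its two sides independent. We divide the buffer into such blocks and decompose the final noise according to the erased block \emph{farthest} from $A$. This event says nothing about the noise between $A$ and that block. The output is therefore a mixture of states that contain no more information about $A$ than the buffer does, up to the exponentially rare event that no block is erased. Concavity of the conditional entropy bounds the CMI.

In continuous time, an erased block decouples its sides only approximately. Bounding this error in norm would not give exponential decay, as longer blocks are exponentially less likely to be erased. In the second step, we instead express the error exactly in terms of small local maps, which are not CP, and carry them along in the decomposition. We then show that the noise restores positivity to all orders (Appendix~\ref{app:layer}). This proves part~(b). The construction is a quantum counterpart of regeneration schemes for classical chains with infinite memory~\cite{Berbee}.

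Continuous noise does not obviously supply a final layer, because the interactions keep acting after every jump. In the third step, we show that nevertheless
\begin{equation}
\label{eq:extract}
\Lambda_{\gamma,T}=\cD_p^{\otimes n}\circ\Phi
\end{equation}
for a channel $\Phi$ and some $p>0$ independent of $n$ (Appendix~\ref{app:extract}). The reason is that any local map applied to the output can be reproduced exactly by a quasilocal reweighting of the record of jumps.

We turn to circuits. A layer is a product of channels that act on disjoint single sites or nearest-neighbor pairs. A channel is unital if it preserves the identity operator, as unitary gates do.

\begin{theorem}[Circuits]
\label{thm:circuits}
Let $0<p<1$, $D\ge1$, and $c_d=4\log_2d+2$.
\begin{enumerate}
\item[(a)] Any circuit of depth $D$ followed by a noise layer of strength $p$ is $(a,\xi)$-Markov with $\xi=4Dp^{-2D}$ and $a=2c_d(1+\xi)$.
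\item[(b)] Consider a qubit circuit of depth $D$ with unital gates, in which every layer is followed by $\cD_p^{\otimes n}$. There is $D_0=O(p^{-1}\ln(2/p))$ such that for $D\ge D_0$ the circuit is $(a,\xi)$-Markov with $\xi=80/p$ and $a=18(1+\xi)$.
\end{enumerate}
In particular, the circuits in part~(b) are $(a,\xi)$-Markov at all depths, with $a,\xi\le\exp[O(p^{-1}\ln^2(2/p))]$.
\end{theorem}

For part~(b), we combine hypercontractivity with the decay of Pauli strings to obtain a factorization like Eq.~\eqref{eq:extract}. This time, entire blocks of the size of the light cone are erased, each with probability exponentially close to one (Appendix~\ref{app:circuits}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}

\subsection{Learning noisy dynamics}

In the protocol of Ref.~\cite{LiuWild}, each shot consists of preparing random single-qubit Pauli eigenstates, applying the channel, and measuring every qubit in a random Pauli basis. Corollary~2 of that work applies to qubit channels whose Choi state obeys $I(A:C\mid B)\le ae^{-|B|/\xi}$ for all ordered subsystems. For fixed $a$ and $\xi$, it states that $(n/\varepsilon)^{O(1+\xi)}\operatorname{polylog}(n/\varepsilon\delta)$ shots yield a matrix product operator $\hat J$ with $\|\hat J-J(\Lambda)\|_1\le\varepsilon$, with probability at least $1-\delta$. Our theorems verify its hypothesis.

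\begin{corollary}
\label{cor:learning}
Let $d=2$. The protocol of Ref.~\cite{LiuWild} learns the Choi state to trace-norm error $\varepsilon$, with probability at least $1-\delta$, from $\operatorname{poly}(n,1/\varepsilon,\ln(1/\delta))$ shots for
\begin{enumerate}
\item[(i)] the channels of Theorem~\ref{thm:main}, at fixed time and noise strength;
\item[(ii)] the circuits of Theorem~\ref{thm:circuits}(a), at fixed depth and noise strength;
\item[(iii)] the noisy unital circuits of Theorem~\ref{thm:circuits}(b), at fixed noise strength and arbitrary depth.
\end{enumerate}
\end{corollary}

Flipping each measured bit with probability $p/2$ is equivalent to a final layer $\cD_p^{\otimes n}$. Any bounded finite-range evolution of fixed duration thus satisfies the hypothesis once such a readout error is counted as part of the channel. This includes the dephased Heisenberg chain simulated in Ref.~\cite{LiuWild}.

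\subsection{Growth of the Markov length}

The Markov length is usually defined with a buffer on both sides of $A$~\cite{SangHsieh}. For consecutive regions $C_1,B_1,A,B_2,C_2$, the chain rule gives
\begin{align}
&I(A:C_1C_2\mid B_1B_2)\nonumber\\
&\quad\le I(C_1:AB_2\mid B_1)+I(C_1B_1A:C_2\mid B_2),
\end{align}
so Eq.~\eqref{eq:markov} controls this geometry as well. The constants in Theorem~\ref{thm:main}(a) can be chosen uniformly for $T$ in a compact subset of $(0,\infty)$. Hence, a product state evolving under Eq.~\eqref{eq:lindblad} with $\gamma>0$ has no transition at a finite positive time at which the Markov length diverges. Whether spin chains have such transitions was asked in Ref.~\cite{Negari}, and this answers the question for generic nearest-neighbor generators. Similarly, the rapid spreading of the CMI in noisy circuits~\cite{Lee} must be cut off for qubits with unheralded depolarizing noise of fixed strength.

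The Markov length can still be large. The following standard parity construction shows that the exponential dependence on the depth in Theorem~\ref{thm:circuits}(a) is necessary. Divide the chain into $g\ge3$ groups of $L$ qubits, with $L\ge3$ odd. In the first layer, reset all qubits and create a shared random bit across each boundary between groups. In $2L-2$ further layers, each group computes the parity of its bits and copies it to all of its qubits. The $g$ encoded bits are uniformly random subject to even total parity.

After $\cD_p^{\otimes n}$, majority decoding of a group fails with probability at most $e^{-(1-p)^2L/2}$. Let $A$ and $C$ be the outer groups and $B$ the rest. Since $A$ and $B$ are independent, Fano's inequality gives $I(A:C\mid B)=I(A:BC)\ge1/2$ as long as $g\le e^{(1-p)^2L/2}/10$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and outlook}

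We have shown that finite-time nearest-neighbor dynamics on a chain has exponentially decaying CMI whenever it includes depolarizing noise. The assumption behind local-to-global tomography thus follows from a local property of the noise, and the instability of Ref.~\cite{Negari} requires that property to fail exactly.

Our constants are not of practical size. The bound on $\xi$ in Theorem~\ref{thm:main} is doubly exponential in $T$, whereas the circuit example suggests a single exponential. In part~(a), the bound also diverges as $T\to0$, because little noise has then accumulated. We have proved uniformity at long times only for circuits.

Several extensions remain open. Pure dephasing and zero-temperature relaxation are not covered unless a final noise layer is present. Part~(a) uses the nearest-neighbor form of the interactions, and for a longer range it applies only if the noise depolarizes groups of sites jointly.

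Finally, the restriction to one dimension is essential. Place random bits on the vertices of a square lattice, write their parities on the edges, and erase all vertex bits except two. At small noise, the parity of these two bits can be estimated from the edges at any distance~\cite{Abbe}. It remains to be seen whether depolarizing noise guarantees a finite Markov length in higher dimensions when all other noise is weak.

\appendix
\onecolumngrid
\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Definitions and notation}
\label{app:notation}

We write $[i,j]=\{i,\ldots,j\}$ and call the pair $\{x,x+1\}$ the bond $x$. The reduced state of $\rho$ on the sites up to $x$, including their references, is $\rho_{\le x}$. For a set $S$ of sites, $\cE_S=\prod_{i\in S}\cE_i$. Products of maps are compositions.

For Hermiticity-preserving (HP) maps, $\cW\preceq\cM$ means that $\cM-\cW$ is CP. This is the usual operator order on Choi matrices. An HP map $\cW$ on a set $S$ of sites satisfies
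\begin{equation}
\label{eq:dominate}
\pm\cW\preceq d^{2|S|}\,\|\cW\|_\diamond\,\cE_S,
\end{equation}
because $J(\cW)$ has operator norm at most $\|\cW\|_\diamond$, while $J(\cE_S)=\mathbb{I}/d^{2|S|}$. We call $\cW$ \emph{trace annihilating} if $\tr\circ\,\cW=0$. In that case, $\cE_S\cW=0$ whenever $S$ contains the support of $\cW$.

Throughout the proofs, we fix a site $i$ and an integer $R\ge1$, and consider arbitrary sets $B\subseteq[i+1,i+R-1]$ and $C\subseteq[i+R,n]$. It suffices to show that
\begin{equation}
\label{eq:single}
I_\rho(i:C\mid B)\le a_0\,e^{-R/\xi}
\end{equation}
for all such choices. Indeed, the chain rule gives $I_\rho(A:C\mid B)=\sum_{i\in A}I_\rho(i:C\mid B\cup A_{>i})$, where $A_{>i}=\{j\in A:j>i\}$. Summing the geometric series yields Eq.~\eqref{eq:markov} with $a=a_0(1+\xi)$.

Given an integer $\ell\ge1$, we divide the chain into the blocks
\begin{equation}
G_k=[\,i+2\ell(k-1)+1,\;i+2\ell k\,]\cap[1,n],\qquad k\in\mathbb{Z}.
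\end{equation}
Empty blocks are treated as one-dimensional systems. The central bond of $G_k$ is $x_k=i+2\ell k-\ell$. The blocks $G_1,\ldots,G_m$ lie in $[i+1,i+R-1]$, where
\begin{equation}
\label{eq:m}
m=\Bigl\lfloor\frac{R-1}{2\ell}\Bigr\rfloor\ge\frac{R}{2\ell}-1.
\end{equation}
Subscripts in parentheses refer to blocks. For example, $\cE_{(k)}=\cE_{G_k}$, and $\cN_{(<k)}$ is the noise on all blocks to the left of $G_k$.

\begin{definition}[Cut]
A \emph{cut} of $\rho$ is a state of the form $\cE_S(\rho_{\le x})\otimes\tau'$, where $i<x<i+R$, $S\subseteq[i+1,x]$, and $\tau'$ is any state on the sites to the right of $x$ and their references.
\end{definition}

\begin{lemma}
\label{lem:cuts}
If $\frac12\|\rho-\tau\|_1\le\varepsilon\le1$ for a mixture $\tau$ of cuts of $\rho$, then $I_\rho(i:C\mid B)\le c_d\sqrt\varepsilon$, where $c_d=4\log_2d+2$.
\end{lemma}

\begin{proof}
Suppose first that $\tau$ is a single cut, and let $B'=B\cap[1,x]$. The product form and data processing give
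\begin{equation}
S_\tau(i\mid BC)=S_\tau(i\mid B')\ge S_\rho(i\mid B')\ge S_\rho(i\mid B).
\end{equation}
By concavity of the conditional entropy, the inequality between the outer terms also holds for mixtures. Thus $I_\rho(i:C\mid B)\le S_\tau(i\mid BC)-S_\rho(i\mid BC)$. A site and its reference have dimension $d^2$, so the continuity bound of Ref.~\cite{Winter} reads
\begin{equation}
\label{eq:continuity}
|S_\tau(i\mid BC)-S_\rho(i\mid BC)|\le2\varepsilon\log_2d^2+(1+\varepsilon)H\Bigl(\frac{\varepsilon}{1+\varepsilon}\Bigr)\le c_d\sqrt\varepsilon.
\end{equation}
Here $H$ is the binary entropy, and we used $H(u)\le2\sqrt{u(1-u)}$.
\end{proof}

The conclusion with $\varepsilon=1$ holds for every state, which will cover the case $m=0$. The next lemma is the familiar induction behind the Lov\'asz local lemma~\cite{ScottSokal}, carried out in the operator order. We apply it both to operators and, through their Choi matrices, to maps.

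\begin{lemma}[Positivity of interval sums]
\label{lem:intervals}
Consider finitely many tensor factors arranged on a line, with an operator $M_k\ge0$ on factor $k$. For each interval $I$ of factors, let $M_I=\bigotimes_{k\in I}M_k$, and let $W_I$ be a Hermitian operator on $I$ with $\pm W_I\le4^{-|I|}M_I$. Then
\begin{equation}
\label{eq:intervalsum}
\sum_{\mathfrak{F}}\;\bigotimes_{I\in\mathfrak{F}}W_I\otimes\bigotimes_{k\notin\bigcup\mathfrak{F}}M_k\;\ge\;0,
\end{equation}
where $\mathfrak{F}$ runs over all families of pairwise disjoint intervals, including the empty family.
\end{lemma}

\begin{proof}
Let $Z_k$ be the same sum for the factors from $k$ onward, with $Z_k=1$ beyond the last factor. We show by downward induction that $Z_k\ge\frac12M_k\otimes Z_{k+1}\ge0$. The induction hypothesis implies $M_{[k,k+s-1]}\otimes Z_{k+s}\le2^{s-1}M_k\otimes Z_{k+1}$. Separating the interval that contains $k$, we find
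\begin{equation}
Z_k=M_k\otimes Z_{k+1}+\sum_{s\ge1}W_{[k,k+s-1]}\otimes Z_{k+s}\ge\Bigl(1-\sum_{s\ge1}4^{-s}2^{s-1}\Bigr)M_k\otimes Z_{k+1}=\frac12M_k\otimes Z_{k+1}.\qedhere
\end{equation}
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:main}(b)}
\label{app:layer}

With part~(a) in mind, we do not require the generator to be of Lindblad form in this appendix. A \emph{local evolution} of duration $T$ is the propagator $\Phi$ of a piecewise continuous generator with one term per site and one term $\cL_x(t)$ per bond. Each term is HP and trace annihilating, and has diamond norm at most one. We denote by $\Phi^x$ the propagator with $\cL_x$ removed, which is a product across bond $x$. Both $\Phi$ and $\Phi^x$ are invertible, HP, and trace preserving.

We first show that they differ by a quasilocal map. This is an analogue for superoperators of Araki's estimate on expansionals~\cite{Araki}.

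\begin{lemma}
\label{lem:expansional}
Let $b=8Te^{32T}$. There are finite expansions
\begin{equation}
\Phi\,(\Phi^x)^{-1}=\sum_{r\ge0}\cG_r,\qquad\Phi^x\,\Phi^{-1}=\sum_{r\ge0}\cH_r,
\end{equation}
with $\cG_0=\cH_0=\id$. For $r\ge1$, the maps $\cG_r$ and $\cH_r$ are HP, trace annihilating, and supported on $[x-r+1,x+r]$, and their diamond norms are at most $b^r/r!$.
\end{lemma}

\begin{proof}
For $r\ge1$, let $\cL^{(r)}$ be the sum of the at most $4r$ terms supported in $[x-r+1,x+r]$. Let $U_r(t,s)$ be its propagator, and let $V_r(t,s)$ be the propagator of $\cL^{(r)}-\cL_x$. Define
\begin{equation}
Y_r(s)=U_r(T,s)\,V_r(T,s)^{-1},\qquad\cK_r(t,s)=U_r(t,s)\,\cL_x(s)\,U_r(t,s)^{-1},
\end{equation}
together with $Y_0=\id$, $\cK_0=0$, and $\Delta_r=\cK_r-\cK_{r-1}$. We have $\|Y_r^{\pm1}\|_\diamond\le e^{8rT}$ and $\|\Delta_1\|_\diamond\le e^{8(t-s)}$.

For $r\ge2$, the terms of $\cL^{(r)}-\cL^{(r-1)}$ commute with $\cK_{r-2}$. Only its bond terms, of which there are at most two, can fail to commute with $\cK_{r-1}$. Calling their sum $\mathcal{B}_r$, we obtain
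\begin{equation}
\partial_t\Delta_r=[\cL^{(r)},\Delta_r]+[\mathcal{B}_r,\Delta_{r-1}],\qquad\Delta_r(s,s)=0.
\end{equation}
The two commutators have norms at most $8r\|\Delta_r\|_\diamond$ and $4\|\Delta_{r-1}\|_\diamond$. Gr\"onwall's inequality and induction on $r$ give
\begin{equation}
\|\Delta_r(t,s)\|_\diamond\le e^{8r(t-s)}\,\frac{[4(t-s)]^{r-1}}{(r-1)!}.
\end{equation}

Next, $\partial_sY_r=-\cK_r(T,s)Y_r$, and hence $\partial_s(Y_r^{-1}Y_{r-1})=Y_r^{-1}\Delta_r(T,s)Y_{r-1}$. Since $Y_r(T)=\id$, integration gives
\begin{equation}
\|Y_r(0)^{-1}Y_{r-1}(0)-\id\|_\diamond\le Te^{24rT}\frac{(4T)^{r-1}}{(r-1)!}.
\end{equation}
Set $\cG_r=Y_r(0)-Y_{r-1}(0)$ and $\cH_r=Y_r(0)^{-1}-Y_{r-1}(0)^{-1}$. Their norms exceed the last bound by at most a factor $e^{8rT}$ and are therefore at most $b^r/r!$. Each is a difference of HP, trace-preserving maps with the stated support. The sums telescope and terminate once the interval covers the chain.
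\end{proof}

Assume now that $\Phi$ and all $\Phi^x$ are CP, and let $\omega=\Phi(\sigma)$ be the state before the final noise. The next lemma expresses the correlations that survive the erasure of a block in terms of local maps acting on $\omega$ itself. This form allows us to iterate it.

\begin{lemma}
\label{lem:decouple}
Let $0<\eta<1$ and $\ell\ge2eb/\eta+1$. For each $1\le k\le m$, there is a state $\varphi_k$ on the sites to the right of $x_k$ such that
\begin{equation}
\label{eq:decouple}
\cE_{(k)}(\omega)=\cE_{(k)}(\omega_{\le x_k}\otimes\varphi_k)+\sum_{s\ge1}\cE_{(k)}\cF_{k,s}(\omega).
\end{equation}
The sum is finite. Each $\cF_{k,s}$ is HP, is supported on the blocks $k-s,\ldots,k+s$, and satisfies $\|\cF_{k,s}\|_\diamond\le\eta^{s\ell}$.
\end{lemma}

\begin{proof}
Let $x=x_k$, and write $\omega'=\Phi^x(\sigma)=\psi\otimes\varphi_k$. With the maps of Lemma~\ref{lem:expansional}, define $\cG_r'(Z)=\tr_{>x}\cG_r(Z\otimes\varphi_k)$. Then $\cG_0'=\id$. For $r\ge1$, the map $\cG_r'$ is HP, trace annihilating, supported on $[x-r+1,x]$, and of norm at most $b^r/r!$. By construction,
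\begin{equation}
\omega=\sum_r\cG_r(\omega'),\qquad\omega_{\le x}\otimes\varphi_k=\sum_r\cG_r'(\omega'),\qquad\omega'=\sum_{r'}\cH_{r'}(\omega).
\end{equation}
For $1\le r\le\ell$, we have $\cE_{(k)}\cG_r=\cE_{(k)}\cG_r'=0$. Therefore
\begin{equation}
\cE_{(k)}(\omega-\omega_{\le x}\otimes\varphi_k)=\sum_{r>\ell}\sum_{r'\ge0}\cE_{(k)}(\cG_r-\cG_r')\cH_{r'}(\omega).
\end{equation}
Let $\cF_{k,s}$ be the sum of the maps $(\cG_r-\cG_r')\cH_{r'}$ with $r>\ell$ and $(2s-1)\ell<\max(r,r')\le(2s+1)\ell$. It has the required support, and
\begin{equation}
\|\cF_{k,s}\|_\diamond\le2\sum_{j>s\ell}\frac{(2b)^j}{j!}\le2\,(\eta/e)^{s\ell}\,e^{2eb/\eta}\le\eta^{s\ell}.\qedhere
\end{equation}
\end{proof}

Theorem~\ref{thm:main}(b) is the special case $\Phi=\Lambda_{0,T}$ of the following statement.

\begin{proposition}
\label{prop:layer}
Let $\Phi$ be a local evolution of duration at most $T$ such that $\Phi$ and all $\Phi^x$ are CP. Let $\cN$ be a noise layer of strength $p>0$. Then $\cN\Phi$ is $(a,\xi)$-Markov with
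\begin{equation}
\xi=16\,\ell\,p^{-2\ell},\qquad a=2c_d(1+\xi),\qquad\ell=\Bigl\lceil\frac{2eb}{\eta}\Bigr\rceil+1,\qquad\eta=\Bigl(\frac{p^2}{16d^4}\Bigr)^6,\qquad b=8Te^{32T}.
\end{equation}
\end{proposition}

\begin{proof}
Let $q=p^{2\ell}/2$. Define $\cM_{(k)}=\cN_{(k)}-q\,\cE_{(k)}$ for $1\le k\le m$, and $\cM_{(k)}=\cN_{(k)}$ for $k>m$. Then $\cM_{(k)}\succeq q\,\cE_{(k)}$ for all $k\ge1$, and $\|\cM_{(k)}\|_\diamond=1-q$ for $k\le m$.

\emph{Decomposition.} For $1\le k\le m$ and any HP map $\Theta$ on the blocks to the right of $G_k$, Lemma~\ref{lem:decouple} gives
\begin{align}
(\cN_{(\le k)}\otimes\Theta)(\omega)={}&q\,(\cN_{(<k)}\otimes\cE_{(k)}\otimes\Theta)(\omega_{\le x_k}\otimes\varphi_k)\nonumber\\
&+(\cN_{(<k)}\otimes\cM_{(k)}\otimes\Theta)(\omega)+q\sum_{s\ge1}(\cN_{(<k)}\otimes\cE_{(k)}\otimes\Theta)\cF_{k,s}(\omega).
\label{eq:step}
\end{align}
Every term in the second line is again of the form $(\cN_{(\le k')}\otimes\Theta')(\omega)$. In the first, $k'=k-1$ and $\|\Theta'\|_\diamond\le(1-q)\|\Theta\|_\diamond$. In the others, $k'=k-s-1$ and $\|\Theta'\|_\diamond\le q\eta^{s\ell}\|\Theta\|_\diamond$.

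We start from $\rho=\cN(\omega)$, that is, from $k=m$ and $\Theta=\cN_{(>m)}$. We set aside the first line of Eq.~\eqref{eq:step} and expand the terms of the second line again, until $k'\le0$. The result is
\begin{equation}
\label{eq:decomposition}
\rho=q\sum_{k=1}^m(\cN_{(<k)}\otimes\cE_{(k)}\otimes\Theta_k)(\omega_{\le x_k}\otimes\varphi_k)+\Xi,
\end{equation}
where $\Theta_k$ is the sum of all maps $\Theta$ that arrive at position $k$, and $\Xi$ collects the terms that reach $k'\le0$.

\emph{The remainder.} Let $v_k=1$ for $k\le0$, and let $v_k=(1-q)v_{k-1}+q\sum_s\eta^{s\ell}v_{k-s-1}$ for $k\ge1$. Then $\|\Xi\|_1\le v_m$. Set $z=1-q/2\ge3/4$. Since $\eta^\ell\le1/4$, induction gives
\begin{equation}
\label{eq:remainder}
v_k\le z^{k-1}\Bigl[1-q+q\sum_{s\ge1}(\eta^\ell/z)^s\Bigr]\le z^k,\qquad\text{so that}\qquad\|\Xi\|_1\le e^{-qm/2}.
\end{equation}

\emph{Complete positivity of $\Theta_k$.} A contribution to $\Theta_k$ is specified by the set $\mathfrak{H}$ of pairs $(j,s)$ for which $\cF_{j,s}$ was chosen. The allowed sets are exactly those whose intervals $[j-s,j]$ are pairwise disjoint and contained in $[k+1,m]$. The contribution equals
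\begin{equation}
\label{eq:history}
\Bigl(\bigotimes_{l>k}\mathcal{A}_l\Bigr)\,\cF_{j_1,s_1}\cF_{j_2,s_2}\cdots,\qquad j_1>j_2>\cdots.
\end{equation}
Here $\mathcal{A}_l=q\,\cE_{(l)}$ if $l=j$ for some pair $(j,s)\in\mathfrak{H}$, $\mathcal{A}_l=\cN_{(l)}$ if $l\in[j-s,j-1]$ for some pair, and $\mathcal{A}_l=\cM_{(l)}$ otherwise.

Call $[j-s,j+s]$ the support of the pair $(j,s)$, and connect two pairs if their supports intersect. The supports in each connected component cover an interval of blocks. These intervals are disjoint, and Eq.~\eqref{eq:history} is a tensor product over them, with a factor $\cM_{(l)}$ on every uncovered block. Components with disjoint intervals can be chosen independently. Hence $\Theta_k$ has the form of Eq.~\eqref{eq:intervalsum}, where $\cW_I$ is the sum of the factors on $I$ over all connected allowed sets that cover exactly $I$.

Any such set satisfies $|I|\le\sum(2s+1)\le3\sum s$, and each $j\in I$ occurs in at most one pair. With $\zeta=\eta^{\ell/2}\le1/2$, we thus have
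\begin{equation}
\|\cW_I\|_\diamond\le\sum_{\mathfrak{H}}\prod_{(j,s)\in\mathfrak{H}}\zeta^{2s}\le\zeta^{|I|/3}\Bigl(1+\sum_{s\ge1}\zeta^s\Bigr)^{|I|}\le\bigl(2\eta^{\ell/6}\bigr)^{|I|}.
\end{equation}
Equation~\eqref{eq:dominate} and $\cE_{(l)}\preceq\cM_{(l)}/q$ now yield
\begin{equation}
\pm\cW_I\preceq\Bigl(\frac{2d^{4\ell}\eta^{\ell/6}}{q}\Bigr)^{|I|}\bigotimes_{l\in I}\cM_{(l)}=\bigl(4\cdot16^{-\ell}\bigr)^{|I|}\bigotimes_{l\in I}\cM_{(l)}.
\end{equation}
Since $4\cdot16^{-\ell}\le1/4$, Lemma~\ref{lem:intervals} shows that $\Theta_k$ is CP.

\emph{Conclusion.} The $k$th term in Eq.~\eqref{eq:decomposition} is a product across bond $x_k$, and its right factor is positive. Because $\cE_j\cN_j=\cE_j$, its left factor is $\cE_S(\rho_{\le x_k})$, where $S$ is the left half of $G_k$. Thus $\rho-\Xi$ is a nonnegative combination of cuts of $\rho$. For $m\ge1$, normalizing it gives a mixture $\tau$ of cuts with $\frac12\|\rho-\tau\|_1\le\|\Xi\|_1$. By Lemma~\ref{lem:cuts} and Eqs.~\eqref{eq:m} and~\eqref{eq:remainder},
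\begin{equation}
I_\rho(i:C\mid B)\le c_d\,e^{-qm/4}\le2c_d\,e^{-qR/8\ell}.
\end{equation}
This is Eq.~\eqref{eq:single} with the stated constants.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:main}(a)}
\label{app:extract}

The main task is to establish Eq.~\eqref{eq:extract}. The corresponding property of classical random fields is known as extractability~\cite{Broman}.

\begin{proposition}[Extraction of a noise layer]
\label{prop:extract}
For every $d$ and all $\gamma,T>0$, there is $p\in(0,1/2]$ such that $(\cD_p^{\otimes n})^{-1}\Lambda_{\gamma,T}$ is CP for every $n$ and every generator of the form~\eqref{eq:lindblad}.
\end{proposition}

\subsection{Weighted jump records}

Let $P$ and $Q$ run over the $d^2$ Weyl (generalized Pauli) operators of a site. We call the map $Z\mapsto PZQ^\dagger$ a \emph{label}, and a tensor product of labels a \emph{string}. Products and inverses of strings are strings up to a phase, and any two strings commute up to a phase. We have $\cE(Z)=d^{-2}\sum_PPZP^\dagger$. The coefficients of $\cL_x(t)$ in the basis of strings are matrix elements of its Choi matrix in an orthonormal basis. Their absolute values therefore sum to at most $g=d^8$.

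A \emph{record} $\mathsf{r}$ assigns to each site a finite set of jump times in $[0,T]$, and to each jump a label. Let $|\mathsf{r}|$ be the total number of jumps. Let $\Lambda_{\mathsf{r}}$ be the propagator of $\sum_x\cL_x(t)$ with the labels inserted at their sites and times. For a measurable complex function $w$ on records, which we call a \emph{weight}, define
\begin{equation}
\Lambda[w]=\mathbb{E}\sum_{\text{labels}}d^{-2|\mathsf{r}|}\,w(\mathsf{r})\,\Lambda_{\mathsf{r}}.
\end{equation}
The expectation is over the jump times, which form independent Poisson processes of rate $\gamma$ on the sites.

For fixed jump times, we view $w$ as a matrix whose rows are indexed by the list of all $P$'s and whose columns are indexed by the list of all $Q$'s. Let $\|w\|$ be the supremum, over jump times, of the largest row or column sum of $|w|$. We use the following facts.
\begin{enumerate}
\item[(i)] The identity matrix $w=\mathbb{I}$ gives $\Lambda[\mathbb{I}]=\Lambda_{\gamma,T}$, by the Dyson series in the depolarizing term.
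\item[(ii)] If $w\ge0$ as a matrix for all jump times, then $\Lambda[w]$ is CP. Indeed, Kraus decompositions of the evolution between jumps give $\Lambda_{\mathsf{r}}(Z)=\sum_\alpha K_\alpha(\vec P)ZK_\alpha(\vec Q)^\dagger$.
\item[(iii)] The same formula gives $\Lambda[w^\dagger](Z)=\Lambda[w](Z^\dagger)^\dagger$.
\item[(iv)] The operator norm of $w$ is at most $\|w\|$ by the Schur test. Also $\|\Lambda[w]\|_\diamond\le\|w\|$, because $\|\Lambda_{\mathsf{r}}\|_\diamond\le1$ and there are $d^{2|\mathsf{r}|}$ rows.
\item[(v)] Pointwise multiplication by a function $c$ satisfies $\|cw\|\le\sup|c|\,\|w\|$.
\end{enumerate}
We say that a linear operator on weights \emph{acts on} a set $X$ of sites if it is an operator on functions of the record in $X$, tensored with the identity. Norms of such operators are induced by $\|\cdot\|$.

\subsection{Moving a string into the record}

The next lemma trades a string applied to the output for a change of the weight. It leaves a remainder of the same type, which is smaller in a suitably weighted norm.

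\begin{lemma}
\label{lem:move}
There are $K\ge1$ and $\nu_0\ge3$, depending only on $d$, $\gamma$, and $T$, such that the following holds with $h(\nu)=K^\nu\nu!$. For every interval $X$ of $\nu\ge\nu_0$ sites, every string $\beta$ on $X$, and every weight $w$ of finite norm,
\begin{equation}
\label{eq:move}
\beta\,\Lambda[w]=\Lambda[S_{X,\beta}\,w]-\sum_{Y\supseteq X}\sum_{\beta'}\beta'\,\Lambda[c_{Y,\beta'}\,w].
\end{equation}
Here $Y$ runs over intervals and $\beta'$ over strings on $Y$. The operator $S_{X,\beta}$ acts on $X$. The function $c_{Y,\beta'}$ is independent of $w$ and depends on the record only within $Y$. Moreover,
\begin{equation}
\label{eq:movebounds}
\|S_{X,\beta}\|\le8^{-\nu}h(\nu),\qquad\sum_{Y,\beta'}h(|Y|)\sup|c_{Y,\beta'}|\le\frac12h(\nu).
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=\min\{T,1/(10g)\}$ and $\tau=\kappa/\nu$. Assign to each site $j\in X$ the time window $[T-\tau_j,T]$, where $\tau_j=\tau^2$ for the two end sites of $X$ and $\tau_j=\tau$ for the others.

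\emph{The operator $S_{X,\beta}$.} Given a record, we insert the label $\beta_j$ at site $j$ as follows. If the site has a jump in its window, we apply $\beta_j$ immediately after the last one, which changes the label of that jump and produces a phase. Otherwise, we add a jump with label $\beta_j$ at a uniformly random time in the window. In both cases, $\beta_j$ acts at a time $u_j$ in the window, after all other labels of site $j$.

This modification of the record is equivalent to applying a linear operator to the weight. The first case permutes rows and columns and multiplies by phases, so it has norm at most one. The second case produces a weight supported on records with exactly one jump in the window, carrying the label $\beta_j$. Its value is $d^2/(\gamma\tau_j)$ times the value of $w$ on the record with that jump deleted. The prefactor compensates for the Poisson intensity and for the factor $d^{-2}$ of the new jump.

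Let $S_{X,\beta}$ be the product of these single-site operators over $j\in X$. Then
\begin{equation}
\label{eq:inserted}
\Lambda[S_{X,\beta}\,w]=\mathbb{E}\sum_{\text{labels}}d^{-2|\mathsf{r}|}\,w(\mathsf{r})\,\mathbb{E}_u\Lambda_{\mathsf{r},u},
\end{equation}
where $\Lambda_{\mathsf{r},u}$ is $\Lambda_{\mathsf{r}}$ with each $\beta_j$ inserted at time $u_j$. Furthermore,
\begin{equation}
\|S_{X,\beta}\|\le\prod_{j\in X}\Bigl(1+\frac{d^2}{\gamma\tau_j}\Bigr)\le\Bigl(1+\frac{d^2}{\gamma}\Bigr)^\nu\Bigl(\frac{\nu}{\kappa}\Bigr)^{\nu+2}.
\end{equation}
Since $\nu^\nu\le e^\nu\nu!$ and $\nu^2\le4^\nu$, the first bound in Eq.~\eqref{eq:movebounds} holds with $K=32e(1+d^2/\gamma)\kappa^{-3}$.

\emph{Comparison with insertion at time $T$.} In both $\Lambda_{\mathsf{r},u}$ and $\beta\Lambda_{\mathsf{r}}$, commute all labels back to time $0$. This conjugates $\cL_x(t)$ by the product of the labels later than $t$, which changes only the phases of its coefficients. Call the resulting bond terms $\cL_x'(t)$ and $\cL_x''(t)$, respectively, and their propagators $U'(t)$ and $U''(t)$. The total product of labels is the same in both cases. Hence $\Lambda_{\mathsf{r},u}=Z(T)\,\beta\,\Lambda_{\mathsf{r}}$, where $Z=U'(U'')^{-1}$.

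The terms $\cL_x'(t)$ and $\cL_x''(t)$ agree unless bond $x$ contains a site of $X$ whose window contains $t$. Therefore
\begin{equation}
\partial_tZ=\sum_x\bigl(\cL_x'Z-Z\cL_x''\bigr),\qquad Z(T-\tau)=\id.
\end{equation}
We expand $Z(T)$ in its Dyson series, whose terms are indexed by time-ordered sequences of bonds. To each term we assign the smallest interval $Y$ that contains $X$ and all bonds of the sequence. We multiply the nonempty terms by $\beta$, expand them in strings, and average over $u$. This defines coefficients with
\begin{equation}
\mathbb{E}_u\Lambda_{\mathsf{r},u}=\Bigl(\beta+\sum_{Y,\beta'}c_{Y,\beta'}(\mathsf{r})\,\beta'\Bigr)\Lambda_{\mathsf{r}}.
\end{equation}
They depend on the record only within $Y$, and Eq.~\eqref{eq:move} follows from Eq.~\eqref{eq:inserted}.

\emph{Size of the coefficients.} The record and the times $u$ enter each elementary term only through a phase. We may therefore bound $\sum_{\beta'}\sup|c_{Y,\beta'}|$ by summing over sequences with a factor $2g\,dt$ for each bond. For $Y=X$, this gives at most $e^{2g\tau\nu}-1\le e^{1/5}-1<1/4$.

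For larger $Y$, we use the fact that a term vanishes if one of its bonds is disjoint from all earlier bonds and has $\cL_x'=\cL_x''$ at the time it occurs. Let $j$ be the right end of $X$, and suppose that $Y$ extends $r\ge1$ sites beyond it. A nonvanishing term must then contain the bonds $j,j+1,\ldots,j+r-1$ in this time order. In addition, the first of them must either occur after $T-\tau^2$ or be preceded by the bond $j-1$. These two patterns have total weight at most
\begin{equation}
\frac{(2g\tau^2)^r}{r!}+\frac{(2g\tau)^{r+1}}{(r+1)!}\le3g\tau\,\frac{(2g\tau)^r}{r!}.
\end{equation}
The same holds at the left end, where the patterns involve different bonds because $\nu\ge3$. All remaining entries of the sequence contribute a factor of at most $e^{2g\tau|Y|}$.

We sum over the ways of dividing $r=|Y|-\nu\ge1$ between the two ends. Using $3g\tau\le1$ and $e^{2g\tau}\le e^{2g\tau\nu}\le2$, we obtain
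\begin{equation}
\sum_{|Y|=\nu+r}\;\sum_{\beta'}\sup|c_{Y,\beta'}|\le3g\tau\,\frac{(4g\tau)^r}{r!}\,e^{2g\tau(\nu+r)}\le6g\tau\,\frac{(8g\tau)^r}{r!}.
\end{equation}
For $\nu>8gK\kappa$, it follows that
\begin{equation}
\sum_{Y\ne X}\sum_{\beta'}\frac{h(|Y|)}{h(\nu)}\sup|c_{Y,\beta'}|\le6g\tau\sum_{r\ge0}\binom{\nu+r}{r}(8gK\tau)^r=\frac{6g\kappa}{\nu}\Bigl(1-\frac{8gK\kappa}{\nu}\Bigr)^{-\nu-1}.
\end{equation}
The right-hand side tends to zero as $\nu\to\infty$. We choose $\nu_0$ such that it is at most $1/4$ for all $\nu\ge\nu_0$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
We may assume $n\ge\nu_0$ by adding sites that do not interact. Let $\beta$ be a string on an interval $X$ of $\nu_0$ sites, and apply Eq.~\eqref{eq:move} repeatedly to its own remainder. After $k$ rounds, the coefficient functions in the remainder have total $h$-weighted supremum norm at most $2^{-k}h(\nu_0)$. By facts (iv) and (v), the remainder tends to zero. Collecting the other terms by their interval, we find
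\begin{equation}
\beta\,\Lambda[w]=\sum_{Y\supseteq X}\Lambda[\Gamma_Yw],\qquad\sum_Y8^{|Y|}\|\Gamma_Y\|\le2h(\nu_0),
\end{equation}
where $\Gamma_Y$ acts on $Y$.

The erasure $\cE_j$ is an average of strings on any interval of $\nu_0$ sites that contains $j$. Thus
\begin{equation}
\label{eq:pullback}
\cE_j\,\Lambda[w]=\Lambda[\Gamma_jw],\qquad\Gamma_j=\sum_{Y\ni j}\Gamma_{j,Y},\qquad\sum_Y8^{|Y|}\|\Gamma_{j,Y}\|\le2h(\nu_0).
\end{equation}
By fact (iii), Eq.~\eqref{eq:pullback} remains true if we average each $\Gamma_{j,Y}$ with the operator $w\mapsto(\Gamma_{j,Y}w^\dagger)^\dagger$. We may therefore assume that every $\Gamma_{j,Y}$ maps Hermitian weights to Hermitian weights.

Set $p=1/[2h(\nu_0)]$. Since $\cD_p^{-1}=(\id-p\,\cE)/(1-p)$, fact (i) and Eq.~\eqref{eq:pullback} give
\begin{equation}
(1-p)^n\,(\cD_p^{\otimes n})^{-1}\Lambda_{\gamma,T}=\Lambda[w],\qquad w=(1-p\Gamma_1)\cdots(1-p\Gamma_n)\,\mathbb{I}.
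\end{equation}
Expand the product, and group the operators $\Gamma_{j,Y}$ in each term into components connected by overlaps of their intervals $Y$. Operators in different components act on disjoint sets of sites, and $\mathbb{I}$ is a product over the sites. For fixed jump times, $w$ therefore has the form of Eq.~\eqref{eq:intervalsum} with $M_j=\mathbb{I}$ and Hermitian matrices $W_I$. The intervals in a component that covers $I$ have total length at least $|I|$, so
\begin{equation}
\|W_I\|\le8^{-|I|}\prod_{j\in I}\Bigl(1+p\sum_Y8^{|Y|}\|\Gamma_{j,Y}\|\Bigr)\le4^{-|I|}.
\end{equation}
Fact (iv) and Lemma~\ref{lem:intervals} give $w\ge0$, and fact (ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\Phi=(\cD_p^{\otimes n})^{-1}\Lambda_{\gamma,T}$, with $p$ from Proposition~\ref{prop:extract}. This map is generated by Eq.~\eqref{eq:lindblad} for a time $T$, followed by $\sum_i(\id-\cE_i)$ for a time $-\ln(1-p)\le1$. After rescaling time, it is a local evolution of duration at most $(1+2\gamma)T+2$.

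Proposition~\ref{prop:extract} shows that $\Phi$ is CP. Applied to the generator with $\cL_x=0$, it also shows that $\Phi^x$ is CP. Proposition~\ref{prop:layer} with $\cN=\cD_p^{\otimes n}$ now proves the claim. The constants are uniform for $T\in[T_1,T_2]$ with $T_1>0$, because Lemma~\ref{lem:move} holds with $\kappa=\min\{T_1,1/(10g)\}$ throughout this range.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:circuits}}
\label{app:circuits}

In this appendix, we use the blocks of Appendix~\ref{app:notation} with $\ell=D$. We pad both ends of the chain with noninteracting sites so that all nonempty blocks are complete, which does not affect the CMI. The forward light cone of any gate on bond $x_k$ is contained in $G_k$. Consequently,
\begin{equation}
\label{eq:lightcone}
\text{if $\cE_{(k)}$ is applied to the output, all gates on bond $x_k$ may be removed.}
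\end{equation}

\begin{lemma}
\label{lem:exact}
Let $\rho=(\bigotimes_k\cN_{(k)})(\omega)$ for a state $\omega$ and channels $\cN_{(k)}\succeq q\,\cE_{(k)}$ on the blocks. Suppose that $\cE_{(k)}(\omega)$ is a product across bond $x_k$ for every $k$. Then $I_\rho(i:C\mid B)\le c_d(1-q)^{m/2}$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:decouple} holds with $\cF_{k,s}=0$. Iterating Eq.~\eqref{eq:step} gives Eq.~\eqref{eq:decomposition} with the CP maps $\Theta_k=\bigotimes_{l>k}\cM_{(l)}$ and with $\|\Xi\|_1=(1-q)^m$. As before, $\rho-\Xi$ is a nonnegative combination of cuts, and Lemma~\ref{lem:cuts} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}(a)]
By Eq.~\eqref{eq:lightcone}, Lemma~\ref{lem:exact} applies with $q=p^{2D}$. It gives $I_\rho(i:C\mid B)\le c_de^{-qm/2}\le2c_de^{-qR/4D}$, which is Eq.~\eqref{eq:single}.
\end{proof}

Let now $\Lambda$ be a noisy unital qubit circuit as in part~(b), and set $y=1-p$ and $\cQ_{(k)}=\id-\cE_{(k)}$. We expand the output according to the blocks on which it is nontrivial. A similar coarse graining was used in Ref.~\cite{Nelson} to study the classical simulation of noisy circuits. For an interval $I$ of blocks, let $I^+$ be the set of its sites together with the adjacent half-block on either side, where present. Define
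\begin{equation}
\cW_I=\Bigl(\prod_{k\in I}\cQ_{(k)}\Bigr)\,\cE_{\partial I}\,\Lambda^{I},
\end{equation}
where $\partial I$ consists of the added half-blocks and $\Lambda^I$ is the noisy circuit restricted to the gates inside $I^+$.

\begin{lemma}
\label{lem:deep}
Let $D\ge4$ and $f=\lfloor D/4\rfloor$. Then $\pm\cW_I\preceq\bigl[2y^{f/2}\exp(20Dy^f)\bigr]^{|I|}\,\cE_{I^+}$.
\end{lemma}

\begin{proof}
The set $I^+$ has $\nu\le4D|I|$ qubits. In this proof, $\|Z\|_r=(2^{-\nu}\tr|Z|^r)^{1/r}$ denotes the normalized Schatten norm, and $L^2$ is the Hilbert space of operators with inner product $\langle Z,Z'\rangle=2^{-\nu}\tr(Z^\dagger Z')$. Unital channels and their adjoints are contractions in all of these norms. Split the circuit as $\Lambda^I=\Lambda_4\Lambda_3\Lambda_2\Lambda_1$, with at least $f$ noisy layers in each factor.

\emph{The factor $\Lambda_3$.} Suppose that an operator is the identity on an interval. After a unital layer, it is still the identity on that interval with at most one site removed at each end. Hence $\cQ_{(k)}\Lambda'\cE_{\{k\}^+}=0$ for every $k\in I$ and every final segment $\Lambda'$ of the circuit.

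Choose every other block of $I$, so that there are at least $|I|/2$ chosen blocks and their sets $\{k\}^+$ are disjoint. Let $\mathcal{P}$ be the product of the projectors $\id-\cE_{\{k\}^+}$ over these blocks. We may insert $\mathcal{P}$ after every noisy layer of $\Lambda_3$ without changing $\cW_I$. The range of $\mathcal{P}$ is spanned by Pauli strings of weight at least $|I|/2$, and $\cD_p^{\otimes\nu}$ multiplies a string of weight $j$ by $y^j$. The modified factor $\tilde\Lambda_3$ thus has operator norm at most $y^{f|I|/2}$ on $L^2$.

\emph{The factor $\Lambda_2$.} Apply H\"older's inequality for Schatten norms of operators on $L^2$, with exponent $f$ for each of $f$ noise layers. It bounds the sum of the singular values of $\Lambda_2$ by $\sum_j\binom{\nu}{j}3^jy^{fj}=(1+3y^f)^\nu$. Therefore
\begin{equation}
\tilde\Lambda_3\Lambda_2=\sum_\alpha s_\alpha\,u_\alpha\langle v_\alpha,\cdot\,\rangle,\qquad\|u_\alpha\|_2=\|v_\alpha\|_2=1,\qquad s_\alpha\ge0,\qquad\sum_\alpha s_\alpha\le y^{f|I|/2}e^{3\nu y^f}.
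\end{equation}

\emph{The factors $\Lambda_1$ and $\Lambda_4$.} King's hypercontractivity theorem~\cite{King} states that, for qubits and $1<r\le r'$, the inequality $\|\cD_p^{\otimes\nu}(Z)\|_{r'}\le\|Z\|_r$ holds whenever $y^2\le(r-1)/(r'-1)$. Applying it $f$ times shows that $\Lambda_4$ and the adjoint $\Lambda_1^\dagger$ are contractions from $\|\cdot\|_2$ to $\|\cdot\|_r$ with $r=1+y^{-2f}$. Since $\|Z\|_\infty\le2^{\nu/r}\|Z\|_r$, the operators
\begin{equation}
u_\alpha'=\Bigl(\prod_{k\in I}\cQ_{(k)}\Bigr)\cE_{\partial I}\Lambda_4(u_\alpha),\qquad v_\alpha'=\Lambda_1^\dagger(v_\alpha)
\end{equation}
satisfy $\|u_\alpha'\|_\infty\le2^{|I|}e^{\nu y^f}$ and $\|v_\alpha'\|_\infty\le e^{\nu y^f}$.

Finally, $J(\cW_I)=4^{-\nu}\sum_\alpha s_\alpha\,\overline{v_\alpha'}\otimes u_\alpha'$, whereas $J(\cE_{I^+})=4^{-\nu}\,\mathbb{I}$. The operator $4^\nu J(\cW_I)$ is Hermitian with operator norm at most $2^{|I|}y^{f|I|/2}e^{5\nu y^f}$, which proves the lemma.
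\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}(b)]
Let $\theta=y^{D/10}$. There is $D_0=O(p^{-1}\ln(2/p))$ such that $2y^{f/2}\exp(20Dy^f)\le\theta/256$ for all $D\ge D_0$. Define
\begin{equation}
\cN_{(k)}=\theta\,\id+(1-\theta)\,\cE_{(k)}=\cE_{(k)}+\theta\,\cQ_{(k)},\qquad\Phi=\Bigl(\bigotimes_k\cN_{(k)}^{-1}\Bigr)\Lambda=\sum_X\theta^{-|X|}\prod_{k\in X}\cQ_{(k)}\prod_{k\notin X}\cE_{(k)}\;\Lambda,
\end{equation}
where $X$ runs over sets of blocks.

By Eq.~\eqref{eq:lightcone}, the term $X$ is the tensor product of the maps $\theta^{-|I|}\cW_I$ over the maximal intervals $I$ of $X$, with an erasure on every remaining half-block. A family of intervals arises in this way exactly when the sets $I^+$ are disjoint. Thus $\Phi$ has the form of Eq.~\eqref{eq:intervalsum}, with the half-blocks as tensor factors. Each $I^+$ contains at most $4|I|$ half-blocks, and Lemma~\ref{lem:deep} gives $\pm\theta^{-|I|}\cW_I\preceq4^{-4|I|}\cE_{I^+}$. By Lemma~\ref{lem:intervals}, the trace-preserving map $\Phi$ is a channel.

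Let $\omega=\Phi(\sigma)$. The state $\cE_{(k)}(\omega)$ is obtained from $\cE_{(k)}(\rho)$ by maps on the other individual blocks, so it is a product across bond $x_k$. Lemma~\ref{lem:exact} with $q=1-\theta$ and $c_2=6$ yields $I_\rho(i:C\mid B)\le6\,\theta^{m/2}$.

We need a separate bound for $m=0$. Because $\omega$ is a state, $\rho\ge(1-\theta)^2\tau$ with $\tau=\cE_{(0)}\cE_{(1)}(\rho)$, and so $\frac12\|\rho-\tau\|_1\le2\theta$. By Eq.~\eqref{eq:lightcone}, the segment between bonds $x_0$ and $x_1$ is decoupled in $\tau$, and all of its outputs are erased. Site $i$ lies in this segment and is therefore uncorrelated with all other sites in $\tau$. Applying Eq.~\eqref{eq:continuity} to both conditional entropies gives $I_\rho(i:C\mid B)\le12\sqrt{2\theta}$.

By Eq.~\eqref{eq:m}, $\max(m,1)\ge(m+1)/2\ge R/4D$. The two bounds combine to
\begin{equation}
I_\rho(i:C\mid B)\le18\,\theta^{\max(m,1)/2}\le18\,y^{R/80}\le18\,e^{-pR/80},
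\end{equation}
which is Eq.~\eqref{eq:single}. The last statement of the theorem follows by using part~(a) for $D<D_0$.
\end{proof}

\end{document}
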